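# Near-Optimal Bounds for Estimating Integer-Order Entanglement Entropies with Amplitude and CDF Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\psi$ be an unknown bipartite pure state, viewed as an $n\times n$ complex matrix of unit Frobenius norm, and let $\boldsymbol p[x,y]=|\psi_{xy}|^2$. A classical algorithm may sample from $\boldsymbol p$, query amplitudes $\psi_{xy}$, and query the bivariate CDF of $\boldsymbol p$. For diagonal $\psi$ this is the model in which Caferov, Kaya, O'Donnell, and Say showed that Rényi entropy costs $\Theta(n^{1-1/\alpha})$ queries. For every fixed integer $\alpha\ge2$ and every $\psi$, we estimate the Rényi entanglement entropy $S_\alpha(\psi)$ to within $\pm\Delta$, where $\Delta\le1$, using $\widetilde O(n^{2-2/\alpha}/\Delta^4)$ queries. We also show that $\widetilde\Omega(n^{2-2/\alpha})$ queries are necessary. At constant accuracy, our bound matches up to logarithmic factors the number of copies used by the optimal quantum estimator. The usual replica estimator can need $n^{2\alpha-2}$ samples. For $\alpha\ge4$ and accuracy $\pm3$, CDF queries can be dispensed with. We count only queries, not running time.

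## 1 Introduction

Estimating the entropy of a distribution on $[n]$ can become much cheaper when the algorithm may look up probabilities as well as draw samples. For this SAMP+PMF model, Canonne and Rubinfeld [CR14] and Caferov, Kaya, O'Donnell, and Say [CKOS15] determined the cost at constant accuracy. It is $\Theta(\log^2n)$ queries for Shannon entropy, and $\Theta(n^{1-1/\alpha})$ for Rényi entropy of order $\alpha>1$. The same bounds hold when CDF queries are added. The algorithms are simple because both quantities are read off from the average of a function of $\boldsymbol p[x]$.

The same kind of access arises in the numerical study of quantum systems. A pure state of two systems of dimension $n$ is a matrix $\psi\in\mathbb C^{n\times n}$ for which $\boldsymbol p[x,y]=|\psi_{xy}|^2$ is a probability distribution. Its *Rényi entanglement entropy* is

$$S_\alpha(\psi)=\frac1{1-\alpha}\log\operatorname{tr}\rho^\alpha,\qquad \rho=\psi\psi^\dagger,$$

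with logarithms in base 2. This is the Rényi entropy of the squared singular values of $\psi$, and these cannot be looked up. We allow three kinds of queries:

- SAMP returns $(x,y)$ with probability $\boldsymbol p[x,y]$.
- AMP, given $(x,y)$, returns $\psi_{xy}$.
- CDF, given $(x,y)$, returns $\sum_{x'\le x,\,y'\le y}\boldsymbol p[x',y']$.

Our algorithms use CDF queries for only two operations. One is computing a marginal probability, which takes two queries. The other is sampling either coordinate conditioned on the other, which takes $O(\log n)$ queries by binary search.

These operations are available in two familiar settings. Wang and Davis [WD20] obtain them from a pair of autoregressive networks, in order to compute $S_\alpha$ for integer $\alpha$. They also amount to sample-and-query access to $\psi$ and $\psi^\dagger$, the input model of quantum-inspired algorithms [Tan19].

### 1.1 Results, and Comparison with Earlier Work

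Throughout, $\alpha$ is fixed and algorithms must succeed with probability at least $2/3$. The notation $\widetilde O,\widetilde\Omega$ hides constants and powers of $\log(n/\Delta)$ that may depend on $\alpha$.

The standard method for integer $\alpha$ is the swap or replica estimator [HGKM10, WD20]. It averages a random variable with mean $\operatorname{tr}\rho^\alpha$. When $\boldsymbol p$ is uniform, this variable has modulus one, even with the conditional sampling of [WD20]. A highly entangled state then requires on the order of $n^{2\alpha-2}$ samples, which is no better than reading all of $\psi$. Our main contribution is the following algorithm.

**First main theorem.** *Let $\alpha\ge2$ be an integer and $0<\Delta\le1$. In the SAMP+AMP+CDF model, $\widetilde O(n^{2-2/\alpha}/\Delta^4)$ queries suffice to estimate $S_\alpha(\psi)$ to within $\pm\Delta$, for every state $\psi$.*

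There are two supplements. For $\alpha\ge4$, accuracy $\pm3$ is attainable with $\widetilde O(n^{2-2/\alpha})$ SAMP and AMP queries alone (Corollary 7). For $\alpha=2$, a promise that $S_2(\psi)\le s$ lowers the cost to $\widetilde O(2^s/\Delta^4)$ (Theorem 8). The swap estimator can need on the order of $4^s$ samples under the same promise.

The exponent cannot be improved.

**Second main theorem.** *Let $\alpha\ge2$ be an integer. Estimating $S_\alpha(\psi)$ to within $\pm1$ requires $\Omega(n^{2-2/\alpha}/\log^8n)$ adaptive SAMP+AMP+CDF queries, even if $\boldsymbol p$ is promised to be uniform.*

*Remark 1.* When $\psi$ is diagonal and nonnegative, our problem is that of [CKOS15]. Thus passing from distributions to general states squares the query complexity, up to logarithmic factors.

Acharya, Issa, Shende, and Wagner [AISW20] proved that, for integer $\alpha$ and constant accuracy, a quantum algorithm with unrestricted joint measurements needs $\Theta(n^{2-2/\alpha})$ copies of $\rho$. Classical queries therefore match quantum copies here with no polynomial overhead. General results on length-squared sampling [FKV04, SW25] do not give this. They approximate singular values to within $\pm\epsilon$ from a submatrix of side about $1/\epsilon^2$ at best, and a flat spectrum calls for $\epsilon\approx n^{-1/2}$.

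In matrix language, we estimate the Schatten norm of even order $\ell=2\alpha$ with $\widetilde O(n^{2-4/\ell})$ queries. Li, Nguyen, and Woodruff [LNW14] attained this exponent with Gaussian linear measurements, and it is optimal for linear sketches [LW16]. Each of their measurements, however, depends on all $n^2$ entries. For sampled entries, Khetan and Oh [KO19] obtain $O(n^{2-2/\ell})$ at full rank, under incoherence assumptions. We know of no earlier query algorithm that attains the exponent $2-4/\ell$ for arbitrary matrices.

Our starting point is the cycle estimator of [LNW14, KV17], applied to a random submatrix. Without a Gaussian rotation its variance can be too large by a polynomial factor. For example, if the matrix consists of $T$ equal diagonal blocks with entries of equal modulus, the leading variance term grows by a factor $T$. One cannot simply treat the offending entries separately, since deleting entries can greatly increase a Schatten norm.

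We use two devices instead. A minimum-norm completion removes the largest entries while keeping Schatten norms under control. Mean-zero corrections, supported on sparse sets of entries predicted from samples, then cancel the remaining excess variance. The nested samples in these corrections follow multi-index Monte Carlo [HNT16], and similar nested query patterns occur in [BLWZ19].

## 2 Estimating Entropies of Order at Least Three

**Theorem 2.** *For every integer $\alpha\ge3$ and $0<\Delta\le1$, $\widetilde O(n^{2-2/\alpha}/\Delta^4)$ SAMP+AMP+CDF queries suffice to estimate $S_\alpha(\psi)$ to within $\pm\Delta$.*

*Proof.* Put $\ell=2\alpha$ and assume that $n$ is large. The letter $C$ denotes constants depending only on $\alpha$. For a matrix $A$, we write $\|A\|_r$ for its Schatten $r$-norm and $|A|^2$ for the matrix with entries $|A_{vw}|^2$. We bound expected numbers of queries. Aborting at 100 times the bound costs at most $0.01$ in success probability.

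**Balancing.** Draw $O(n\log n)$ samples, and let $w_x$ be $1/n$ plus twice the empirical frequency of row $x$. Then $\sum_xw_x=3$. By a Chernoff bound, with probability $1-o(1)$ every row $x$ has probability at most $w_x$.

Replace row $x$ by $c_x=\lceil nw_x\rceil$ copies, each scaled by $c_x^{-1/2}$. Do the same for the columns, and pad with zeros to get a $4n\times4n$ matrix $\psi'$. This preserves the nonzero singular values. Set

$$U=\sqrt n\begin{pmatrix}0&\psi'\\ \psi'^\dagger&0\end{pmatrix},\qquad d=8n,\qquad Z=\operatorname{tr}U^\ell=2n^\alpha\operatorname{tr}\rho^\alpha\ge d/4 .$$

The $d\times d$ matrix $U$ is Hermitian, its rows have norm at most 1, and each entry costs at most one AMP query. It suffices to estimate $Z$ to within $\pm\Delta Z/4$.

**Parameters.** For a large constant $C_0$, let

$$t=d^{1/\alpha},\qquad z=\max(Z,d)^{1/\alpha},\qquad\theta=z/t\ge1,\qquad\Lambda=C_0\Delta^{-2}\log^\ell d .$$

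The numbers $z$ and $\theta$ appear only in the analysis. If $t<2\Lambda$, reading all of $\psi$ is within the claimed bound. Otherwise let $u\ge2$ be the largest power of two not exceeding $t/\Lambda$, and put $\kappa=u^2/d$. Note that $u^3\le d$. We will make $\widetilde O(d^2/u^2)$ queries, as the theorem requires.

Call a random variable *small* if its second absolute moment is at most $Cz^\ell(\log^\ell d)/\Lambda$, with $C$ independent of $C_0$. A sum of a bounded number of small variables is small. Since $z^\ell\le16Z^2$, an estimate of $Z$ with small error is accurate enough with probability $0.99$, provided $C_0$ is large.

**Poisson samples.** An *$m$-sample* of a matrix $Y$ is a family of independent counts $N_{vw}\sim\mathrm{Poisson}(m|Y_{vw}|^2)$. Let $m\ge1$.

An entire $m$-sample of $U$ costs $O(dm)$ SAMP queries in expectation. Draw $\mathrm{Poisson}(2nm)$ samples, and give each a random row copy, a random column copy, and a random orientation.

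A single row or column of an $m$-sample costs $\widetilde O(m)$ queries. Compute the relevant marginal, and draw a Poisson number of conditional samples.

**Removing the large entries.** Take a $(3\kappa^{-1}\ln d)$-sample of $U$. Query every position with a positive count, together with its transpose. With probability at least $1-1/d$, this finds all entries with $|U_{vw}|^2\ge\kappa$. From now on, condition on the success of this step and of balancing.

Let $G$ minimize $\|G\|_\ell$ among the Hermitian matrices that have row norms at most 1, agree with $U$ at the queried positions, and satisfy $|G_{vw}|^2\le\kappa$ elsewhere. The matrix $U$ is one of the candidates. Hence, with

$$X=(U-G)/2,\qquad P=|X|^2,$$

both $G$ and $X$ are Hermitian with row norms at most 1, and

$$\|G\|_\ell^2\le z,\qquad\|X\|_\ell^2\le z,\qquad P_{vw}\le\kappa .\tag{1}$$

Every positive power of $P$ is symmetric, with row sums at most 1 and entries at most $\kappa$.

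The algorithm knows $G$, so it can query $X$. Since $|X|^2\le|U|^2+|G|^2$ entrywise, it can also generate $m$-samples of $X$ at the costs above, by adding samples of $U$ and $G$ and thinning. An $m$-sample of $X$ gives two unbiased estimates, each with independent entries:

$$\widehat P_{vw}=N_{vw}/m,\qquad\widehat X_{vw}=N_{vw}\big/\big(m\overline{X_{vw}}\big),$$

where $\widehat X_{vw}=0$ if $N_{vw}=0$. The first has variance $P_{vw}/m$. The second has variance at most $1/m$.

**Words and arcs.** Expanding $Z=\operatorname{tr}(G+2X)^\ell$, we see that it suffices to estimate, with small error, the trace of each *word* $Y_0\cdots Y_{\ell-1}$ with $Y_j\in\{G,X\}$. Think of $Y_j$ as joining *positions* $j$ and $j+1$ of a cycle, with indices modulo $\ell$.

A nonempty set $S$ of positions cuts the word into $|S|$ consecutive products $A_1,\dots,A_{|S|}$, which we call *arcs*. The *length* of an arc is its number of factors. Define

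$$T(S)=\operatorname{tr}\big(|A_1|^2\cdots|A_{|S|}|^2\big),\qquad h=\ell-|S| .$$

The next proposition controls most of our variance terms.

**Proposition 3.** *We have $u^{|S|}T(S)\le z^\ell/\Lambda$ in each of the following cases:*

1. *$h\ge2$, and some arc is the single factor $X$.*
2. *No arc has length one.*
3. *For one or more arcs of length one, the factor $|A_i|^2$ in $T(S)$ is replaced by the matrix with all entries $1/d$.*

*Proof.* Take any $k\ge1$ arcs, of lengths $a_1,\dots,a_k$. Put $b=\sum_i(a_i-1)$ and $q=b+1$. We first show that

$$\mathbf 1^{\mathsf T}|A_1|^2\cdots|A_k|^2\mathbf 1\le\Gamma:=\theta^{q}\,t^{\max(\alpha,q)} .\tag{2}$$

If $b=0$, all row sums are at most 1, so the left side is at most $d=t^\alpha$. Suppose $b>0$. By (1) and the comparison of norms in dimension $d$, we have $\|Y\|_{2q}^{2q}\le\Gamma$ for $Y\in\{G,X\}$.

Consider an arc $A=YB$ of length $a\ge2$, where $Y$ is its first factor, and let $r=b/(a-1)\ge1$. The $v$th row sum of $|A|^2$ is $y_vBB^\dagger y_v^\dagger$, where $y_v$ is row $v$ of $Y$. Since $y_v$ has norm at most 1, the inequalities of Jensen and Hölder give

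$$\sum_v\big(y_vBB^\dagger y_v^\dagger\big)^r\le\operatorname{tr}\big(Y^2(BB^\dagger)^r\big)\le\|Y\|_{2q}^2\,\|B\|_{2q/(a-1)}^{2r}\le\Gamma .$$

The last step applies Hölder's inequality to the $a-1$ factors of $B$. Applying this to $A^\dagger$ gives the same bound for column sums.

It follows that $|A|^2$ has norm at most $\Gamma^{1/r}$ as a map from $\ell_s$ to $\ell_{s'}$, whenever $1/s'=1/s+1/r\le1$. Indeed, the row sums give the case $s=\infty$, the column sums give the case $s'=1$, and Riesz–Thorin interpolation gives the rest. For an arc of length one, replaced or not, the same holds with $r=\infty$. The numbers $1/r$ add up to 1 over the $k$ arcs. Composing the maps from $\ell_\infty$ to $\ell_1$ proves (2).

Since $u\le t/\Lambda$, it now suffices to prove $T(S)\le\theta^\ell t^h$. When $|S|\ge2$, we bound one factor of $T(S)$ by its largest entry and apply (2) to the others.

In case 1, that entry is at most $\kappa\le t^{2-\alpha}$, and $b=h$. So $T(S)\le\theta^\ell t^{\max(2,\,h+3-\alpha)}\le\theta^\ell t^h$.

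In case 3, that entry is $t^{-\alpha}$. So $T(S)\le\theta^\ell t^{\max(0,\,h+1-\alpha)}\le\theta^\ell t^h$.

In case 2 with $|S|\ge2$, take a shortest arc, of length $a\ge2$. Its entries have squared modulus at most $z^{a-2}$, and for the other arcs $q=h-a+2$. As $|S|+a-2\le|S|a/2\le\alpha$, we have $q\ge\alpha$. Hence $T(S)\le z^{a-2}z^q=z^h$.

Finally, if $|S|=1$, split the arc into halves $A'A''$ of length $\alpha$. The rows of $A'$ have squared norm at most $z^{\alpha-1}$, and $\|A''\|_2^2\le z^\alpha$. Thus $T(S)=\sum_v|(A'A'')_{vv}|^2\le z^{\ell-1}=z^h$. □

**Sampling the indices.** For each position $j$ and each $v\in[d]$, draw an independent uniform *label* $\xi_{jv}\in[0,1]$. For $g=1,2,4,\dots,u$, put

$$\Pi^j_g(v)=(u/g)\,\mathbf 1[\xi_{jv}\le g/u].$$

We also regard $\Pi^j_g$ as a diagonal matrix. Its mean is $I$, and $\Pi^j_u=I$.

**Proposition 4.** *The trace of any word containing $G$ can be estimated with small error using $\widetilde O(d^2/u^2)$ queries.*

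*Proof.* Call a position *inner* if both adjacent factors are $X$, and *outer* otherwise. There are at least two outer positions. Insert $\Pi^j_1$ at each inner position $j$. Treat each factor $X$ according to its ends, using independent samples:

- If both ends are inner, keep it. Only $d^2/u^2$ of its entries are needed in expectation.
- If one end is inner, replace it by $\widehat X$ from a $(d/u)$-sample. Only $d/u$ rows or columns are needed in expectation.
- If neither end is inner, replace it by $\widehat X$ from a $(d/u^2)$-sample.

The estimate is the trace of the resulting product, and its cost is as claimed.

Write $\Pi^j_1=I+(\Pi^j_1-I)$ and $\widehat X=X+E$, and expand. The constant term is the desired trace. For any other term, let $S$ consist of the positions carrying a factor $\Pi^j_1-I$, together with the ends of all factors $E$. Sum over the indices at the positions outside $S$. Different assignments of indices to $S$ then give orthogonal summands, because some independent centered variable occurs in one and not in the other.

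A diagonal entry of $\Pi^j_1-I$ has variance at most $u$. An entry of a factor $E$ with $k$ outer ends has variance at most $u^k/d$. Each outer position touches at most one $E$. So the second moment of the term is at most $u^{|S|}T(S)$, with the all-$1/d$ matrix in place of each $E$.

If some $E$ occurs, case 3 of Proposition 3 applies. Otherwise $S$ contains only inner positions, so $h\ge2$ and every arc of length one is $X$. Then case 1 or case 2 applies. □

It remains to estimate $\operatorname{tr}X^\ell$. Inserting $\Pi^j_1$ at every position produces terms with $h=0$ and $h=1$, which Proposition 3 does not cover. To cancel them, we first predict where they are large.

Let $\mathcal G=\{1,2,4,\dots,u/2\}$. For $g\in\mathcal G$, let $V_g$ be the set of $v$ such that $\xi_{jv}\le2g/u$ for some $j$. Its expected size is $O(gd/u)$.

**Proposition 5.** *There are random sets $M_{g,g'}\subseteq[d]^2$ for $g,g'\in\mathcal G$, a random symmetric nonnegative matrix $K$, and a random matrix $\tau$ with entries at least 1. They are independent of the labels, and with probability $1-o(1)$:*

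*(a) $(P^3)_{vw}$ and $(P^{\ell-1})_{vw}$ are at most $Cgg'/d$ whenever $(v,w)\notin M_{g,g'}$;*

*(b) $(P^{\ell-2})_{vw}$ is at most $CK_{vw}$ if $K_{vw}>0$, and at most $Cu/d$ otherwise;*

*(c) $(KP)_{vw}\le C\tau_{vw}/d$ for all $v,w$.*

*Moreover, $\mathbf E|M_{g,g'}|=\widetilde O(d^2/(gg'))$ and $\mathbf E\sum_{v,w}\tau_{vw}=\widetilde O(d^2)$. With $\widetilde O(d^2/u^2)$ queries we can learn $K$, the columns of $\tau$ indexed by $V_1$, and all the sets $M_{g,g'}\cap(V_g\times V_{g'})$.*

*Proof.* Suppose that a nonnegative estimate has mean $R$ and variance at most $C\gamma R/d$. If $R\ge8C\gamma/d$, Chebyshev's inequality shows that it is at least $R/2$ with probability at least $1/2$. Let $R^+$ be twice the sum of $\lceil4\log d\rceil$ independent copies. Then

$$\mathbf ER^+=O(R\log d),\qquad\mathbf{Pr}\big[R>R^++8C\gamma/d\big]\le d^{-4}.\tag{3}$$

We will apply (3) to $O(d^2\log^2d)$ quantities, so a union bound covers them all.

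For $3\le a<\ell$, estimate $P^a$ by $\widehat P_1\cdots\widehat P_a$, using independent $m_i$-samples with every $m_i\ge1/\kappa$. Expand each factor around its mean. The error is a sum of orthogonal terms, indexed by the nonempty set $J\subseteq[a]$ of centered factors.

Suppose $[a]\setminus J$ consists of $k$ maximal intervals. In the variance, each interval contributes a squared entry of a power of $P$, which is at most $\kappa$ times that entry. So the $(v,w)$ entry of the term has variance at most

$$\kappa^k\Big(\prod_{i\in J}m_i^{-1}\Big)(P^a)_{vw}.$$

We have $k+|J|\ge3$ unless $J=\{1\}$ or $J=\{a\}$, and $\kappa^3\le1/d$. Consequently, if $\gamma\ge1$ and $m_1,m_a\ge u^2/\gamma$, the total variance is at most $C\gamma(P^a)_{vw}/d$, and (3) applies.

For (a), take $a\in\{3,\ell-1\}$ and $\gamma=gg'$. Use $m_1=\max(1/\kappa,u^2/g)$, $m_a=\max(1/\kappa,u^2/g')$, and $m_i=1/\kappa$ otherwise. Put $(v,w)$ in $M_{g,g'}$ if $R^+_{vw}\ge gg'/d$ for either value of $a$. The entries of $P^a$ sum to at most $d$, so Markov's inequality gives the size bound.

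To decide membership on $V_g\times V_{g'}$, we generate only the rows $V_g$ of the first factor and the columns $V_{g'}$ of the last, along with the middle factors. This costs $\widetilde O(d/\kappa+du)=\widetilde O(d^2/u^2)$. The other rows and columns are part of the definition of $M_{g,g'}$ but are never generated. In particular, $M_{g,g'}$ is independent of the labels.

For (b), take $a=\ell-2$, $\gamma=u$, and all $m_i=1/\kappa\ge u$. Add $R^+$ to its transpose to make it symmetric. Set $K_{vw}=\min(R^+_{vw},\kappa)$ if $R^+_{vw}\ge u/d$, and $K_{vw}=0$ otherwise. Then (b) follows from (3) and $(P^{\ell-2})_{vw}\le\kappa$. Also $\mathbf E\sum_{v,w}K_{vw}=\widetilde O(d)$.

For (c), fix $K$ and estimate $KP$ by $K\widehat P$, using a fresh $u^2$-sample. The variance of an entry is at most $\kappa u^{-2}(KP)_{vw}=(KP)_{vw}/d$. Apply (3) with $\gamma=1$, and set $\tau_{vw}=1+dR^+_{vw}$. This gives (c) and the bound on $\mathbf E\sum\tau_{vw}$. Generating the columns $V_1$ costs $\widetilde O(du)$. □

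**Proposition 6.** *The trace of $X^\ell$ can be estimated with $\widetilde O(d^2/u^2)$ queries. Conditioned on any outcome of Proposition 5 satisfying (a)–(c), the error is small.*

*Proof.* For $g\in\mathcal G$ let $D^j_g=\Pi^j_g-\Pi^j_{2g}$, so that

$$\Pi^j_1(v)=1+\sum_{g\in\mathcal G}D^j_g(v).\tag{4}$$

We have $\mathbf E\,\Pi^j_g(v)\Pi^j_{g'}(v)=u/\max(g,g')$. Hence, for fixed $j$, the variables $D^j_g(v)$ are centered and pairwise orthogonal, with variance $u/(2g)$. Different positions are independent.

For $\mathbf v\in[d]^\ell$ and $\mathbf g\in\mathcal G^\ell$, define

$$x(\mathbf v)=\prod_jX_{v_jv_{j+1}},\qquad D_j=D^j_{g_j}(v_j),\qquad\chi_j=\mathbf 1\big[(v_j,v_{j+1})\in M_{g_j,g_{j+1}}\big],$$

$$\omega_i=\mathbf 1\big[K_{v_{i+1}v_{i-1}}>0\big]\prod_{j\notin\{i-1,i\}}\chi_j .$$

Note that $\omega_i$ depends on neither $v_i$ nor $g_i$.

The two entries next to position $i$ will be subsampled. For each $i$, each sign, each $g$, and each pair $(v,w)$, draw an independent variable $\sigma^{i,\pm}_g(v,w)$. It equals $1/\pi$ with probability $\pi=\min(1,\tau_{vw}/g)$, and equals 0 otherwise. Its mean is 1, its second moment is at most $g$, and its variance is at most $g/\tau_{vw}$. Put

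$$\sigma_i=\sigma^{i,+}_{g_{i+1}}(v_{i+1},v_i)\;\sigma^{i,-}_{g_{i-1}}(v_{i-1},v_i).$$

Our estimate is $A-\sum_iB_i-B$, where

$$\begin{aligned}
A&=\sum_{\mathbf v}x(\mathbf v)\prod_j\Pi^j_1(v_j),\\
B_i&=\sum_{\mathbf v,\,(g_j)_{j\ne i}}\omega_i\,\sigma_i\,x(\mathbf v)\,\Pi^i_1(v_i)\prod_{j\ne i}D_j,\\
B&=\sum_{\mathbf v,\mathbf g}\Big(1-\sum_i\omega_i\Big)\Big(\prod_j\chi_j\Big)x(\mathbf v)\prod_jD_j .
\end{aligned}$$

*Cost.* Proposition 5 determines which summands have nonzero coefficients. The sum $A$ needs $O(d^2/u^2)$ entries of $X$ in expectation. At given adjacent positions with levels $g,g'$, an entry in $M_{g,g'}$ is needed with probability at most $4gg'/u^2$. A subsampled entry at level $g$ is needed with probability at most $(2g/u)(1/u)(\tau_{vw}/g)$. The size bounds of Proposition 5 give $\widetilde O(d^2/u^2)$ entries in all.

*Error.* Let $A_S$ be the trace obtained from $X^\ell$ by inserting $\Pi^j_1-I$ at the positions $j\in S$. Substituting (4) into $A$ and $B_i$ shows that the error is exactly

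$$\sum_{1\le|S|\le\ell-2}A_S+R+\sum_iR_i-\sum_iE_i,$$

where

$$\begin{aligned}
R&=\sum_{\mathbf v,\mathbf g}\Big(1-\sum_i\omega_i\Big)\Big(1-\prod_j\chi_j\Big)x(\mathbf v)\prod_jD_j,\\
R_i&=\sum_{\mathbf v,\,(g_j)_{j\ne i}}(1-\omega_i)\,x(\mathbf v)\prod_{j\ne i}D_j,\\
E_i&=\sum_{\mathbf v,\,(g_j)_{j\ne i}}\omega_i(\sigma_i-1)\,x(\mathbf v)\,\Pi^i_1(v_i)\prod_{j\ne i}D_j .
\end{aligned}$$

Since $\mathbf E|A_S|^2\le u^{|S|}T(S)$, the terms $A_S$ are small by Proposition 3. We show that each other term has second moment at most $C\theta^2u^\ell\log^\ell d$, and so is small too. There are at most $\log^\ell d$ choices of levels, and different choices give orthogonal contributions. We therefore fix the levels and prove the bound $C\theta^2u^\ell$. By symmetry, take $i=0$.

*The term $R$.* By (a), for each $j$,

$$\sum_{\mathbf v}(1-\chi_j)|x(\mathbf v)|^2=\sum_{(v,w)\notin M_{g_j,g_{j+1}}}P_{vw}(P^{\ell-1})_{wv}\le Cg_jg_{j+1}.$$

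By orthogonality, the second moment is at most $C\big(\prod_ju/g_j\big)\sum_jg_jg_{j+1}\le Cu^\ell$.

*The term $R_0$.* Sum over $v_0$ first. The second moment is then at most

$$\Big(\prod_{j\ne0}\frac u{g_j}\Big)\sum_{v,w}\big|(X^2)_{wv}\big|^2\,W_{vw},\tag{5}$$

where $W_{vw}$ is the total $P$-weight of the paths $v=v_1,\dots,v_{\ell-1}=w$ with $\omega_0=0$. If $K_{vw}=0$, then $W_{vw}\le Cu/d$ by (b).

Otherwise every such path has $\chi_j=0$ for some $1\le j\le\ell-2$. For a given $j$, these paths have weight $(P^aQP^b)_{vw}$. Here $Q$ is $P$ restricted to the complement of $M_{g_j,g_{j+1}}$, and $a+b=\ell-3\ge3$. Suppose $b\ge2$; the case $a\ge2$ follows by transposing. By (a), row $y$ of $QP$ has squared norm

$$(QP^2Q^{\mathsf T})_{yy}\le\sum_{y'}Q_{yy'}(P^3)_{y'y}\le Cg_jg_{j+1}/d .$$

Each column of $P$ has squared norm at most $\kappa$. By Cauchy–Schwarz, the entries of $QP^2$ are at most $C\sqrt{g_jg_{j+1}}\,u/d$. Multiplying by $P$ on either side does not increase the largest entry.

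Thus (5) is at most $Cu^\ell\operatorname{tr}(X^4)/d$. This is at most $C\theta^2u^\ell$, because $\operatorname{tr}X^4\le d^{1-2/\alpha}z^2=\theta^2d$.

*The term $E_0$.* Summands that differ in some $v_j$ with $j\ne0$ are orthogonal because of $D_j$. Summands that differ only in $v_0$ have independent centered factors $\sigma_0-1$. Moreover,

$$\mathbf{Var}(\sigma_0)\le g_1g_{\ell-1}\big(1/\tau_{v_1v_0}+1/\tau_{v_{\ell-1}v_0}\big).$$

The factors $g_1g_{\ell-1}$ cancel against the variances of $D_1$ and $D_{\ell-1}$. Using the symmetry of $K$, and then (b) and (c), we bound the second moment by

$$2u^\ell\sum_{\mathbf v}\frac{|x(\mathbf v)|^2\,\mathbf 1[K_{v_1v_{\ell-1}}>0]}{\tau_{v_1v_0}}\le Cu^\ell\sum_{v_0,v_1}P_{v_0v_1}\frac{(KP)_{v_1v_0}}{\tau_{v_1v_0}}\le Cu^\ell .\qquad\square$$

Propositions 4 and 6 cover all $2^\ell$ words. Combining their estimates and taking the real part gives $Z$ with small error. The total failure probability is at most $0.02+o(1)$, which proves Theorem 2. □

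At a coarser accuracy, the words containing $G$ can be skipped.

**Corollary 7.** *For every integer $\alpha\ge4$, $\widetilde O(n^{2-2/\alpha})$ SAMP+AMP queries suffice to estimate $S_\alpha(\psi)$ to within $\pm3$.*

*Proof.* Now $u^4\le d$, so every sample in Proposition 5 has intensity at most $1/\kappa$. Each can be generated in full from SAMP and AMP queries. Neither balancing nor the construction of $G$ uses CDF queries.

Running Proposition 6 with a small constant $\Delta$ gives $\|X\|_\ell$ to within $\pm0.01\|U\|_\ell$. The minimality of $G$ gives

$$\|U\|_\ell\le\|G\|_\ell+2\|X\|_\ell\le3\|U\|_\ell .$$

Dividing our estimate of the middle quantity by $\sqrt3$ gives $\|U\|_\ell$ to within a factor 2. The resulting error in $S_\alpha$ is at most $2\alpha/(\alpha-1)<3$. □

## 3 Estimating the Entropy of Order Two

For $\alpha=2$ the inequality $u^3\le d$ is not available, but $\operatorname{tr}\rho^2$ is an average of squared overlaps. We exploit this with Levin's work investment strategy; see [Gol14]. Taking $s=\log n$ below completes the proof of the first main theorem.

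**Theorem 8.** *Given $0<\Delta\le1$ and the promise $S_2(\psi)\le s\le\log n$, $\widetilde O(2^s/\Delta^4)$ SAMP+AMP+CDF queries suffice to estimate $S_2(\psi)$ to within $\pm\Delta$.*

*Proof.* Let $\mu=\operatorname{tr}\rho^2\ge2^{-s}$, and let $\epsilon\le1/4$ be a small constant multiple of $\Delta$. Write $\phi_x$ for row $x$ of $\psi$ scaled to unit norm. If $x,x'$ are independent draws from the row marginal, then $w=|\langle\phi_x,\phi_{x'}\rangle|^2\in[0,1]$ has mean $\mu$.

For $y$ drawn conditionally on $x$, the ratio $\phi_{x'}(y)/\phi_x(y)$ has mean $\langle\phi_x,\phi_{x'}\rangle$ and second moment at most 1. A median of means therefore gives $\widehat w$ with $|\sqrt{\widehat w}-\sqrt w|\le\eta$, except with probability $\delta$, from $O(\eta^{-2}\log(1/\delta))$ draws.

Let $\lambda$ range over $1/2,1/4,\dots,\lambda_*$, where $\lambda_*$ is the first value not exceeding $\epsilon2^{-s}$. Put $f_\lambda(w)=\min(\max(w-\lambda,0),\lambda)$. Then

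$$w-\epsilon\mu\le\sum_\lambda f_\lambda(w)\le w .$$

For each $\lambda$, draw $m_\lambda=\lceil2^s\lambda/\epsilon^2\rceil$ fresh pairs. Estimate their overlaps with $\eta=\epsilon\sqrt\lambda$, and average $f_\lambda(\widehat w)$. The sum of these averages is our estimate of $\mu$. With $\delta=0.01/\sum_\lambda m_\lambda$, the cost is $\widetilde O(2^s/\epsilon^4)$, and all overlap estimates are accurate with probability at least $0.99$.

With exact overlaps, the variance of the sum would be at most $\sum_\lambda\lambda\,\mathbf Ef_\lambda(w)/m_\lambda\le\epsilon^2\mu^2$. An accurate estimate changes $f_\lambda(w)$ only if $\lambda/2\le w\le3\lambda$, and then by at most $8\epsilon w$. Any $w$ satisfies this condition for at most three values of $\lambda$. So the total change is bounded by a random variable of mean at most $24\epsilon\mu$.

By the inequalities of Chebyshev and Markov, the estimate is $(1\pm O(\epsilon))\mu$ with probability at least $0.9$. □

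## 4 Lower Bound for Estimating Entanglement Entropy

The hard instance is a Gaussian matrix with a rank-one spike, as in the sketching bound of [LW16]. We encode it in the phases of $\psi$. As with the equal-mass blocks of [CKOS15], this neutralizes CDF queries. We handle adaptivity by a martingale estimate for paths and cycles. Estimates of this kind are used for adaptive quantum measurements in [Liu26].

**Theorem 9.** *For every integer $\alpha\ge2$, $\Omega(n^{2-2/\alpha}/\log^8n)$ SAMP+AMP+CDF queries are necessary to estimate $S_\alpha(\psi)$ to within $\pm1$, even if $|\psi_{xy}|=1/n$ for all $x,y$.*

*Proof.* Let $W\in\mathbb R^{n\times n}$ and $g,h\in\mathbb R^n$ have independent standard Gaussian entries, and let $A=W+\sqrt\lambda\,gh^{\mathsf T}$. Put $c=1/(10\sqrt{\ln n})$. We take $\lambda$ to be either 0 or $\lambda_0=C_1^2c^{-2}n^{1/\alpha-1}$, where $C_1$ is a large constant. Let $a_{xy}$ be $cA_{xy}$ clipped to $[-1,1]$. Using independent random signs, set

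$$\psi_{xy}=\Big(a_{xy}\pm\mathrm i\sqrt{1-a_{xy}^2}\Big)\Big/n .$$

With probability $1-o(1)$, no entry is clipped. An $n\times n$ matrix with independent centered entries, either standard Gaussian or bounded by 1, has operator norm $O(\sqrt n)$ with probability $1-o(1)$ [Ver18, Theorem 4.4.5]. Apply this to $W$ and, conditionally on $A$, to the imaginary part of $n\psi$. It follows that $n\psi$ is within $O(\sqrt n)$ of $c\sqrt\lambda\,gh^{\mathsf T}$ in operator norm.

Thus, with probability $1-o(1)$, we have $S_\alpha\ge\log n-O(1)$ when $\lambda=0$. When $\lambda=\lambda_0$, we have $\operatorname{tr}\rho^\alpha\ge(C_1/3)^{2\alpha}n^{1-\alpha}$ with probability $1-o(1)$. For large $C_1$, an entropy estimator distinguishes the two cases with advantage $1/3-o(1)$.

Since $\boldsymbol p$ is uniform, SAMP and CDF queries need no access to $A$, and an AMP query needs one entry. Fix the signs and all other auxiliary randomness so as to preserve the advantage. An $N$-query estimator becomes a Boolean decision tree $f$ that reads at most $N$ distinct entries of $A$, where $N\ge1$.

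Let $F(B)=\mathbf Ef(B+W)$. This function is smooth, and each of its derivatives is bounded. Let $\nabla$ be the $n\times n$ matrix of operators $\partial/\partial B_{xy}$.

**Proposition 10.** *For all $B$ and $m\ge1$, the trace and every entry of $(\nabla\nabla^{\mathsf T})^mF(B)$ have absolute value at most $(Cm^2\sqrt N\log n)^m$.*

*Proof.* Put $r=2m$, and write $W=(W_1+\dots+W_r)/\sqrt r$ with independent standard Gaussian matrices $W_j$. Differentiating the density of a different $W_j$ for each derivative gives

$$\partial_{e_1}\cdots\partial_{e_r}F(B)=r^m\,\mathbf E\big[f(B+W)\,W_1(e_1)\cdots W_r(e_r)\big].$$

Whenever the tree queries an entry $e$, reveal $W_1(e),\dots,W_r(e)$ one at a time. Let $M_j$ be $W_j$ with its unrevealed entries set to zero, transposed when $j$ is even. Unrevealed entries remain independent and centered. So, in terms of the final matrices,

$$(\nabla\nabla^{\mathsf T})^mF(B)=r^m\,\mathbf E\big[f(B+W)\,M_1\cdots M_r\big].\tag{6}$$

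Consider the following family of processes $Y$. Each entry of a product of $k$ cyclically consecutive matrices $M_j$, for $0\le k\le r$, is a member of *degree* $k$. The trace of $M_1\cdots M_r$ is a member of degree $r$. Let $Y^\#$ be the value of $Y$ when every revealed entry is replaced by 1. We claim that for $L=Cr\log n$, except with probability $n^{-2r}$,

$$Y^2\le L^{\deg Y}\,Y^\#\qquad\text{for all members }Y\text{ at all times.}\tag{7}$$

This is trivial in degree zero. Suppose that revealing a value $\xi$ affects $Y$. Then $Y$ increases by $\xi Y_1Y_2$ and $Y^\#$ increases by $Y_1^\#Y_2^\#$, where $Y_1,Y_2$ are members whose degrees add up to $\deg Y-1$. (For the trace, take $Y_2=1$.)

Stop at the first violation of (7). Up to and including that step, $Y$ is a martingale with conditionally Gaussian increments, and its accumulated variance is at most $L^{\deg Y-1}Y^\#$. Such a martingale reaches absolute value $y$, while its accumulated variance is at most $V$, with probability at most $2e^{-y^2/(2V)}$.

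Hence $Y$ causes the first violation while $2^b\le Y^\#<2^{b+1}$ with probability at most $2e^{-L/4}$. Also, $Y^\#$ is an integer at most $n^r$, and $Y^\#=0$ forces $Y=0$. A union bound over $Y$ and $b$ proves the claim.

Let $Q$ be the 0/1 matrix of queried positions. For the trace or an entry of the final product $M_1\cdots M_r$, we have $Y^\#\le\operatorname{tr}(QQ^{\mathsf T})^m\le N^m$. So (7) gives $|Y|\le(L\sqrt N)^m$. Finally, $\mathbf EY^2\le n^{2r}$, so the exceptional event contributes at most 1 to $\mathbf E|Y|$. Substituting in (6) completes the proof. □

Let $\varphi(\lambda)=\mathbf EF(\sqrt\lambda\,gh^{\mathsf T})$ be the acceptance probability. With derivatives evaluated at $\sqrt\lambda\,gh^{\mathsf T}$, put

$$p_m=\mathbf E\operatorname{tr}\big((\nabla\nabla^{\mathsf T})^mF\big),\qquad q_m=\mathbf E\,g^{\mathsf T}\big((\nabla\nabla^{\mathsf T})^mF\big)g .$$

Gaussian integration by parts in $h$ gives $\varphi'=q_1/2$. Integrating by parts in $g$ and then in $h$ gives $q_m=p_m+\lambda q_{m+1}$.

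Let $k=\lceil\log n\rceil$ and $\beta=C\sqrt N\log^3n$. For $m\le k+1$, Proposition 10 gives $|p_m|\le\beta^m$ and $|q_m|\le n^2\beta^m$. If $\lambda_0\beta\le1/10$, it follows that

$$|\varphi(\lambda_0)-\varphi(0)|\le\frac12\Big(\sum_{m=1}^k10^{-m}+n^2\,10^{-k-1}\Big)<\frac1{10}.$$

This contradicts the advantage of $f$. Therefore $N=\Omega(\lambda_0^{-2}\log^{-6}n)=\Omega(n^{2-2/\alpha}/\log^8n)$. □

## 5 Concluding Remarks

Our bounds determine the exponent of $n$ for every integer order $\alpha\ge2$. We have not optimized the logarithmic factors or the dependence on $\Delta$. For $\alpha\ge3$ the algorithm solves a convex program on a $d\times d$ matrix, so its running time is not sublinear. Noninteger orders are not treated here; see [Wan26] for their complexity with quantum copies and [Yan26] for linear sketches.

Two questions remain. The first is whether Theorem 8 extends to $\alpha\ge3$, giving $\widetilde O(2^{(2-2/\alpha)s})$ queries under the promise $S_\alpha\le s$. Our construction of $G$ uses the ambient dimension, so it does not yield this. The second is whether the first main theorem holds in full without CDF queries. Corollary 7 settles only orders $\alpha\ge4$ at accuracy $\pm3$.
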